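# Least Lipschitz Constants and Linear Safety Margins for Strictly Feasible QP-Based Control Under Uncertain Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of Lipschitz continuity in safety control based on quadratic programming (QP), and shows that this cost need not reach the safety margin. Consider $m\ge2$ affine constraints on an input of dimension $n\ge2$, with normalized data that are strictly feasible with margin $\sigma\le1/5$. Among all controllers that satisfy the constraints and stay within $\varepsilon\le1$ of the QP solution, the least Lipschitz constant is $\sqrt{\min\{n,\ln m\}}/(\sigma\varepsilon)$ up to absolute factors. Here, a change of data is measured by the largest change in a constraint or in the command. For $\ln m=O(n)$, this order is attained by penalizing relaxation parameters in a suitable $\ell_q$ norm. We then connect this controller to an uncertain nonlinear actuation system whose memory fades with a small time constant $\tau$. If the constraints have bounded Lipschitz derivatives and are strictly feasible on a neighborhood of the safe set, the constraint violation is $O(\tau)$ plus a term linear in the persistent disturbance. The bound is uniform in $\varepsilon$ and includes the possibly non-Lipschitz QP solution itself. For any fixed team of agents among static obstacles, and all but finitely many safety distances, a margin of the same order guarantees collision avoidance.

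## I. Introduction

A safety controller should change the command of a vehicle as little as the constraints allow. Control barrier functions make the constraints affine in the input, so the smallest change solves a quadratic program [2], [3].

The QP solution is locally Lipschitz when the active constraints are linearly independent [4]. Strict feasibility alone gives Hölder continuity but not Lipschitz continuity [5], [6]. Several designs therefore exchange some optimality for regularity. Wu, Liu, Egerstedt and Jiang [1] replace the feasible set by a polytope with fixed normals. Agrawal, Lee and Panagou [7] replace it by a ball, and Ong and Cortés [8] use a weighted centroid. These works do not determine the best possible exchange. Even for a given parametric QP, the Lipschitz constant is hard to approximate [9].

The constant matters because the controller only supplies a reference to an actuation system, which tracks fast references poorly. In [1], the Lipschitz constant enters the gain from the positions to the tracking error, and safety follows from a small-gain condition. Related robustness results use tracking controllers [10], integral quadratic constraints [11], or a small-gain theorem applied to a repulsive control law [12]. If the actuation system has time constant $\tau$ and the controller has Lipschitz constant $L$, an estimate through $L$ gives an error of order $\tau L$. Such a guarantee can deteriorate without bound as the controller approaches the QP solution.

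The design of [1] thus raises two questions. How small can $L$ be at a given accuracy? Must the safety margin grow with $L$? We answer both under strict feasibility.

Theorem 1 finds the least Lipschitz constant over all controllers, up to absolute factors, simultaneously in $n$, $m$, $\sigma$ and $\varepsilon$. Theorem 2 concerns an explicit family of controllers, whose Lipschitz constants have the optimal order when $\ln m=O(n)$. For constraints with bounded Lipschitz derivatives and fast fading-memory actuation, its safety margin is linear in $\tau$ and in the persistent disturbance, however small $\varepsilon$ is. Theorem 3 applies this to collision avoidance for all but finitely many safety distances. It covers a joint controller and one in which each agent solves its own program. Neither needs the permanent braking mode of [1]. The constants of Theorem 3 depend on the team and the obstacles.

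The three theorems appear to be new, but several ingredients are classical. Smoothing by a strongly convex dual term follows Nesterov [13], and exponents of order $\ln m$ go back to Nemirovski and Yudin [14]. The lower bound adapts arguments for nonlinear projections and projection constants [15], [16], which also underlie the $\sqrt n$ bound for Lipschitz selections from convex bodies [17]. Lipschitz estimates for set-valued near-best approximation were studied in [18]. Two-point estimates for parametric programs are standard [19]. The balance condition in Theorem 3 comes from the study of hard spheres [20].

Section II formulates the problem, and Section III gives three examples. Section IV presents the design and the main results, which are proved in Section V. Section VI concludes.

### Notations

We write $|\cdot|$ for the Euclidean norm and its induced norm, $|\cdot|_q$ for the $\ell_q$ norm, $\mathbf 1$ for the vector of ones, and $s_+=\max\{s,0\}$. For quantities indexed by $0$ and $1$, $\Delta y=y_1-y_0$.

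## II. Problem Formulation and Preliminaries

### A. Admissible Controllers

The data of the QP are $\omega=(A,b,c)$, where $A\in\mathbb R^{m\times n}$ has rows $a_j^T$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$ is the command. For $0<\sigma\le1/5$, let $\Omega_\sigma$ be the set of data satisfying

$$|a_j|\le1,\qquad |c|\le1,\qquad A\xi\le b-\sigma\mathbf 1\ \text{ for some }|\xi|\le1.$$

The unit bounds are a normalization. The distance between data is

$$\|\Delta\omega\|=\max\Big\{\max_j|\Delta a_j|,\ |\Delta b|_\infty,\ |\Delta c|\Big\}.\tag{1}$$

This is the natural distance when each constraint is moved by a different neighbor of bounded speed.

The QP solution is $P(\omega)=\operatorname{argmin}\{|u-c|^2:Au\le b\}$. By the projection theorem,

$$|u-P(\omega)|^2\le|u-c|^2-|P(\omega)-c|^2\quad\text{whenever }Au\le b.\tag{2}$$

A map $k:\Omega_\sigma\to\mathbb R^n$ is *$\varepsilon$-admissible* if $Ak(\omega)\le b$ and $|k(\omega)-P(\omega)|\le\varepsilon$ for all $\omega$. Let $L^*(n,m,\sigma,\varepsilon)$ be the infimum of the Lipschitz constants of such maps with respect to (1).

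### B. Assumptions on the Plant and the Actuation System

The plant is

$$\dot x=F(x)+G(x)v,\tag{3}$$

where $v\in\mathbb R^n$ is the output of the actuation system. The safe set is $\{x:h_j(x)\ge0,\ j=1,\dots,m\}$, with each $h_j$ continuously differentiable. Given $\alpha>0$, the barrier constraints have data

$$a_j=-G^T\nabla h_j,\qquad b_j=F^T\nabla h_j+\alpha h_j.\tag{4}$$

Together with a command $c(t,x)$, they define $\omega(t,x)$. The controller produces the reference $v^*(t)=k(\omega(t,x(t)))$, and the tracking error is $\tilde v=v-v^*$.

**Assumption 1 (Regular and strictly feasible data).** There are constants $B,\eta>0$ and $0<\sigma\le1/5$ such that:

1. $F$, $G$ and the first derivatives of all $a_j$ and $b_j$ are bounded by $B$ and are $B$-Lipschitz, and $c$ is $B$-Lipschitz;
2. $\omega(t,x)\in\Omega_\sigma$ whenever $\min_jh_j(x)\ge-\eta$.

**Assumption 2 (Fading memory of the actuation system).** There are constants $\gamma_0,\gamma_1\ge0$, $\tau\in(0,1]$ and $\bar d\in[0,1]$ such that, for almost all $t$,

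$$|\tilde v(t)|\le\bar d+\gamma_0e^{-t/\tau}+\gamma_1\sup_{0\le s\le t}e^{-(t-s)/\tau}|v^*(t)-v^*(s)|.\tag{5}$$

**Remark 1.** The terms in (5) describe a persistent disturbance, an initial transient, and the response to recent changes of the reference. No smallness of $\gamma_0$ or $\gamma_1$ is required. The assumption covers delays, sample-and-hold, and exponentially stable Lipschitz actuation systems (Lemma 1). After a change of time scale, it also covers the input-to-output stable systems of [1] (Lemma 2). If $N$ agents each satisfy (5), so do the stacked signals, with $\bar d$, $\gamma_0$ and $\gamma_1$ multiplied by $\sqrt N$.

## III. Limitations of Estimates Based on Lipschitz Constants

The first example shows that an accurate collision avoidance controller can be forced to have a large Lipschitz constant, even among well-separated obstacles.

**Example 1 (One agent and three obstacles).** An integrator at $p=(y,0,z)$ must stay at distance at least $1$ from $(3,0,0)$ and $(1,\pm\sqrt3,0)$. Take $h_j$ to be the distance minus $1$, with $\alpha=1$ and $c=(3,0,0)$. A change of time unit normalizes $c$.

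By symmetry, the QP solution has $u_2=0$. The constraints then reduce to $u_1-\theta_ju_3\le\beta_j$, $j=0,1$. For $y=\pm z^2$ and small $z>0$,

$$\theta_0=\tfrac z3+O(z^3),\qquad \beta_0=2-y+\tfrac5{18}z^2+O(z^4),$$

$$\theta_1=z+O(z^3),\qquad \beta_1=2+\tfrac y2+\tfrac34z^2+O(z^4).$$

Projection onto constraint $j$ alone gives $u_3=\theta_j+O(z^3)$ and $u_1=\beta_j+\theta_ju_3$. This point satisfies the other constraint for $j=0$ when $y=z^2$, and for $j=1$ when $y=-z^2$. The QP solution therefore changes by about $2z/3$ over a distance $2z^2$. Taking $z=6\varepsilon$ shows that any feedback within $\varepsilon$ of it has Lipschitz constant at least $(1-o(1))/(36\varepsilon)$. ◇

Accuracy and a Lipschitz constant of this order do not imply a margin linear in $\tau$.

**Example 2 (A square-root violation).** Let $\dot x=v$ in $\mathbb R^3$, with $h=x_2$, $\alpha=1$, $c=(1,0,0)$ and $\varepsilon=\sqrt\tau$. The feedback

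$$v^*=\big(1,\ (-x_2)_+,\ \varepsilon\sin(\pi x_1/\tau)\big)$$

satisfies the constraint, is within $\varepsilon$ of the QP solution, and has Lipschitz constant $O(1/\varepsilon)$. Let the actuation be exact except that

$$\tilde v_2(t)=-|v_3^*(t)-v_3^*((t-\tau)_+)|.$$

Then (5) holds with $\gamma_1=e$ and $\gamma_0=\bar d=0$. From $x(0)=0$ we obtain $\dot x_2=-x_2-2\varepsilon|\sin(\pi t/\tau)|$ for $t\ge\tau$. The long-run average of $h$ is $-4\sqrt\tau/\pi$. ◇

On the other hand, no controller with a fixed output bound can guarantee less than a linear margin.

**Example 3 (A linear violation).** Let $\dot x=v$, $\tau\dot v=3(v^*-v)$, $h=x$, $x(0)=0$ and $v(0)=-1$. Any reference with $|v^*|\le2$ gives $v(t)\le-1+9t/\tau$. Hence $h(x(\tau/9))\le-\tau/18$. ◇

## IV. A Design with $\ell_q$-Penalized Relaxation Parameters

We tighten the constraints slightly, give each its own relaxation parameter, and penalize these parameters in the $\ell_q$ norm with $q=2+\ln m$. For $0<\varepsilon\le1$, let $k_\varepsilon(\omega)$ be the $u$-component of the unique solution of the convex program

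$$\min_{u\in\mathbb R^n,\ \delta\in\mathbb R^m}\ |u-c|^2+\frac{8}{\sigma^2\varepsilon^2}|\delta|_q^2\quad\text{subject to}\quad Au\le b-\frac{\sigma\varepsilon^2}{4}\mathbf 1+\delta.\tag{6}$$

Set $k_0=P$. Program (6) is feasible for all data, and it returns the command unchanged whenever the command satisfies the tightened constraints.

**Theorem 1.** *For all $n,m\ge2$, $0<\sigma\le1/5$ and $0<\varepsilon\le1$,*

$$\frac1{100}\,\frac{\sqrt{\min\{n,\ln m\}}}{\sigma\varepsilon}\ \le\ L^*(n,m,\sigma,\varepsilon)\ \le\ 42\,\frac{\sqrt{\min\{n,\ln m\}}}{\sigma\varepsilon}.\tag{7}$$

*The controller $k_\varepsilon$ is $\varepsilon$-admissible and has Lipschitz constant at most $13\sqrt{1+\ln m}/(\sigma\varepsilon)$ on $\Omega_\sigma$. The lower bound with $\varepsilon=1$ holds for every map on $\Omega_\sigma$ that satisfies the constraints, whatever its accuracy.*

The lower bound is proved with $A$ and $c$ fixed and only $b$ varying. It therefore also limits designs that are tailored to a known constant constraint matrix.

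The next result shows that the growth in (7) does not affect the safety margin of $k_\varepsilon$.

**Theorem 2.** *Consider the plant (3) with $v^*=k_\varepsilon(\omega(t,x))$, $0\le\varepsilon\le1$, under Assumptions 1 and 2. There is a constant $C$, depending only on $B$, $\sigma$, $\gamma_0$ and $\gamma_1$, with the following property. If*

$$\rho:=\frac{3\bar d+C\tau}{1-e^{-\alpha}}<\eta,\tag{8}$$

*then every solution that starts in the safe set satisfies $h_j(x(t))\ge-\rho$ for all $j$ throughout its interval of existence. Moreover, on every subinterval $I$ of length at most $1$,*

$$\int_I|\tilde v(t)|\,dt\le3\bar d+C\tau.\tag{9}$$

In particular, $C$ is independent of $\varepsilon$, $m$, $n$ and the state dimension. By Example 3, the order in $\tau$ cannot be improved.

Now consider $N$ agents $\dot p_i=v_i$ in a Euclidean space with finitely many static point obstacles. Let $p$ be the stacked position of the agents. A *pair* $(i,j)$ consists of two agents, or of an agent and an obstacle. Let $D>0$ be the required safety distance, let $D_s\ge D$ be the distance used in the design, and put

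$$h_{ij}=\tfrac12(|p_i-p_j|-D_s).$$

The *joint controller* applies $k_\varepsilon$ to the stacked command and the constraints (4) of all pairs. In the *per-agent controller*, agent $i$ applies $k_\varepsilon$ to its own command and the constraints

$$-\nabla_{p_i}h_{ij}^T\,(u-\xi_i(p))\le\tfrac12\big(\alpha h_{ij}+\nabla h_{ij}^T\,\xi(p)\big),\qquad j\ne i,\tag{10}$$

where $\xi$ is a vector field fixed in advance. For $\xi=0$, this is the usual equal split of each constraint. As in [1], an agent needs the positions of the others but not their commands.

Call $D$ *critical* if there are agent positions and weights $w_{ij}=w_{ji}\ge0$ on the pairs, not all zero, such that

$$w_{ij}>0\Rightarrow|p_i-p_j|=D,\qquad \sum_jw_{ij}(p_i-p_j)=0\ \text{ for every agent }i.\tag{11}$$

**Theorem 3.** *For given $N$ and obstacles, only finitely many distances are critical. None is critical if there is at most one obstacle.*

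*For every noncritical $D$ and every $\alpha>0$, there are $\sigma,\eta>0$ and a smooth field $\xi$ with the following property. Let the stacked command be Lipschitz with norm at most $1$, and let the stacked actuation satisfy Assumption 2. Then there is a constant $C$, independent of $\varepsilon$, $\tau$, $\bar d$ and $D_s$, such that (8) and*

$$D+2\rho\le D_s\le D+2\eta$$

*imply collision avoidance for both controllers and all $\varepsilon\in[0,1]$: every solution that starts with all pairs at distance at least $D_s$ keeps all pairs at distance at least $D$.*

**Corollary 1.** *In Theorem 3, replace Assumption 2 by the actuation assumption of [1], recalled in Lemma 2, and fix $D_s\in(D,D+2\eta)$. Slow either controller down by using the reference $\kappa k_\varepsilon(\omega(\kappa t,p))$. There is $\kappa_0>0$ such that the same collision avoidance property holds for all $\varepsilon\in[0,1]$, all $0<\kappa\le\kappa_0$, and all initial actuation states of norm at most $\kappa$.*

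## V. Properties of the Design and Proofs of the Main Results

Subsections A–C prove Theorem 1. Subsections D and E prove Theorem 2, and Subsection F treats the multi-agent system.

### A. Admissibility and Lipschitz Continuity

Put $J(u)=\frac12|u-c|^2$, $\mu=\sigma\varepsilon^2/4$ and $\theta=\sigma^2\varepsilon^2/8$. Let $q'$ be the conjugate exponent of $q$, and let $\Psi$ be the gradient of $\frac12|\cdot|_{q'}^2$. The map $\Psi$ inverts the gradient of $\frac12|\cdot|_q^2$, preserves signs, and satisfies $|\Psi(\lambda)|_q=|\lambda|_{q'}$. Since $1<q'\le2$, the uniform convexity inequality of [21] gives

$$(\Psi(\lambda_1)-\Psi(\lambda_0))^T\Delta\lambda\ge|\Delta\lambda|_{q'}^2/(q-1).\tag{12}$$

The optimality conditions of (6) are

$$u=c-A^T\lambda,\quad\delta=\theta\Psi(\lambda),\quad\lambda\ge0,\quad s:=Au-b+\mu\mathbf 1-\delta\le0,\quad\lambda^Ts=0.\tag{13}$$

They also hold for $k_0$, with $\mu=\theta=0$.

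**Proposition 1.** *For $0\le\varepsilon\le1$, the map $k_\varepsilon$ is $\varepsilon$-admissible. On $\Omega_\sigma$, we have $|u|\le\sqrt2$ and $|\lambda|_1\le2/\sigma$.*

*Proof.* By (13) and $\delta\ge0$,

$$(\sigma-\mu)|\lambda|_1\le\lambda^TA(u-\xi)=(c-u)^T(u-\xi)\le\tfrac14|c-\xi|^2\le1.\tag{14}$$

Thus $|\lambda|_1\le2/\sigma$. Since the middle terms are nonnegative, $u$ lies in the ball with diameter $[c,\xi]$. Hence $|u|\le\frac12(|c+\xi|+|c-\xi|)\le\sqrt2$.

Next, $|\delta|_\infty\le\theta|\lambda|_{q'}\le2\theta/\sigma=\mu$, so $Au\le b$. The point $y=(1-\mu/\sigma)P+(\mu/\sigma)\xi$ satisfies

$$Ay\le b-\mu\mathbf 1,\qquad J(y)\le J(P)+2\mu/\sigma,\tag{15}$$

because $J$ is convex and $J(\xi)\le2$. Comparing with $(y,0)$ in (6) gives $J(u)\le J(P)+\varepsilon^2/2$. Now (2) yields $|u-P|\le\varepsilon$. ∎

**Proposition 2.** *For $\omega_0,\omega_1\in\Omega_\sigma$, the solutions of (13) satisfy*

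$$|\Delta u|^2+\frac{\theta}{q-1}|\Delta\lambda|_{q'}^2\le\Delta c^T\Delta u+\lambda_1^T(\Delta A\,u_0-\Delta b)-\lambda_0^T(\Delta A\,u_1-\Delta b).\tag{16}$$

*For $\varepsilon>0$, the Lipschitz constant of $k_\varepsilon$ is at most $13\sqrt{1+\ln m}/(\sigma\varepsilon)$.*

*Proof.* Let $r_i=A_iu_i-b_i$. Complementarity gives $\Delta\lambda^T\Delta s=-\lambda_1^Ts_0-\lambda_0^Ts_1\ge0$. By (12),

$$\Delta\lambda^T\Delta r\ge\Delta\lambda^T\Delta\delta\ge\theta|\Delta\lambda|_{q'}^2/(q-1).$$

We have two expressions for $\Delta r$:

$$\Delta r=A_1\Delta u+\Delta A\,u_0-\Delta b=A_0\Delta u+\Delta A\,u_1-\Delta b.$$

Multiply the first by $\lambda_1^T$ and the second by $\lambda_0^T$, and subtract. Since $A_1^T\lambda_1-A_0^T\lambda_0=\Delta c-\Delta u$, we obtain (16).

Put $\beta=\|\Delta\omega\|$. The right side of (16) equals

$$\Delta c^T\Delta u-\lambda_0^T\Delta A\,\Delta u+\Delta\lambda^T(\Delta A\,u_0-\Delta b).$$

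By Proposition 1 and $|\Delta\lambda|_1\le m^{1/q}|\Delta\lambda|_{q'}\le e|\Delta\lambda|_{q'}$, this is at most

$$(3/\sigma)\beta|\Delta u|+(1+\sqrt2)e\beta|\Delta\lambda|_{q'}.$$

Completing the square in $|\Delta\lambda|_{q'}$ and solving the resulting quadratic inequality gives

$$|\Delta u|\le\frac{3\beta}{\sigma}+(1+\sqrt2)e\beta\sqrt{\frac{q-1}{4\theta}}\le\frac{13\sqrt{1+\ln m}}{\sigma\varepsilon}\,\beta.\qquad∎$$

### B. A Bound Independent of the Number of Constraints

When $\ln m$ is much larger than $n$, a weighted centroid gives a better bound.

**Proposition 3.** *For $0<\varepsilon\le1$, there is an $\varepsilon$-admissible map with Lipschitz constant at most $42\sqrt n/(\sigma\varepsilon)$.*

*Proof.* In this proof, take $\mu=\sigma\varepsilon^2/8$ and $T=\varepsilon^2/(4n)$. Define

$$g(u)=\max_j(a_j^Tu-b_j),\qquad W(u)=J(u)+\frac4\sigma(g(u)+\mu)_+.$$

Let $\bar u$ be the mean of the probability density proportional to $e^{-W/T}$. For any finite $1$-strongly convex potential $W$, any point $y$ and any unit vector $\nu$, such a density satisfies

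$$\mathbb E\,W\le W(y)+nT,\qquad\operatorname{Var}(\nu^Tu)\le T.\tag{17}$$

The first bound follows from $W(u)-W(y)\le(u-y)^T\nabla W(u)$ and integration by parts. The second is the Brascamp–Lieb inequality [22].

Let $y$ be the projection of $c$ onto $\{u:Au\le b-\mu\mathbf 1\}$. The computation (14) bounds the sum of its multipliers by $2/\sigma$. Since $y$ minimizes the corresponding Lagrangian,

$$W(u)\ge J(y)+\frac2\sigma(g(u)+\mu)_+\quad\text{for all }u.$$

Jensen's inequality and (17) give $W(\bar u)\le J(y)+nT$. As $nT=2\mu/\sigma$, it follows that $g(\bar u)\le0$. By (15), also $J(\bar u)\le J(P)+\varepsilon^2/2$. Hence $\omega\mapsto\bar u$ is $\varepsilon$-admissible.

Consider two data at distance $\beta\le\sigma/4$, and the densities associated with $W_s=(1-s)W_0+sW_1$, $0\le s\le1$. Both penalties vanish at the strictly feasible point $\xi_0$, so $W_s(\xi_0)\le2$ and $\mathbb E_sW_s\le9/4$. Since $W_s(u)\ge\frac12|u-(1-s)c_0-sc_1|^2$, we obtain

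$$\big(\mathbb E_s(1+|u|)^2\big)^{1/2}\le2+\sqrt{9/2}<4.2.$$

Moreover, $|W_1-W_0|\le5\beta(1+|u|)/\sigma$. Therefore,

$$\Big|\frac d{ds}\mathbb E_s(\nu^Tu)\Big|=\frac1T\big|\operatorname{Cov}_s(\nu^Tu,W_1-W_0)\big|\le\frac{21\beta}{\sigma\sqrt T}=\frac{42\sqrt n}{\sigma\varepsilon}\,\beta.$$

Integration over $s$ proves the bound. The same moment estimate gives $|\bar u|<3.2$ on $\Omega_\sigma$, so $|\Delta\bar u|<26\beta/\sigma$ when $\beta>\sigma/4$. ∎

### C. The Lower Bound

Let $l=\max\{1,\min\{n-1,\lfloor\log_3m\rfloor\}\}$. Then $l\ge\frac13\min\{n,\ln m\}$. Let $Y$ be a maximal $1$-separated subset of the unit sphere of $\mathbb R^l$. A volume comparison shows that $Y$ has at most $3^l$ points, and it has two points if $l=1$. Thus it has at most $m$ points. By maximality,

$$\max_{w\in Y}w^Ty\ge|y|/2\quad\text{for all }y\in\mathbb R^l.\tag{18}$$

Equivalently, the convex hull of $Y$ contains the ball of radius $1/2$.

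**Proposition 4.** *Let $r,\chi>0$, and let $b(x)\in\mathbb R^Y$ have components $b_w(x)=b_w(0)+\chi w^Tx$. Let $\Phi$ map a neighborhood of $\{b(x):|x|\le r\}$ to $\mathbb R^l$ and be $L$-Lipschitz from $|\cdot|_\infty$ to $|\cdot|$. If $|\Phi(b(x))-x|\le r/2$ for $|x|=r$, then $L\ge\sqrt{l/(2\pi)}\,/\chi$.*

*Proof.* Mollification preserves $L$ and changes $\Phi$ by an arbitrarily small amount, so it suffices to argue for smooth $\Phi$ and pass to the limit. The Lipschitz condition implies

$$\sum_{w\in Y}|\nu^T\partial_w\Phi|\le L|\nu|\quad\text{for every }\nu\in\mathbb R^l.$$

Average over a standard Gaussian $\nu$. This gives $\sum_w|\partial_w\Phi|\le L\sqrt{\pi l/2}$, and hence

$$\operatorname{div}_x\Phi(b(x))=\chi\sum_ww^T\partial_w\Phi\le\chi L\sqrt{\pi l/2}.$$

The outward component of $\Phi(b(x))$ on $|x|=r$ is at least $r/2$. By the divergence theorem, the mean divergence over the ball is at least $l/2$. Comparing the two bounds proves the claim. ∎

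*Proof of Theorem 1.* Propositions 1–3 give the upper bounds. For the lower bound, write $u=(y,s)\in\mathbb R^l\times\mathbb R$, and pad with zero coordinates and repeated constraints to reach $n$ and $m$. Fix $c=(0,1)$. For fixed $A$, let $\Phi(b)$ be the $y$-component of the given controller.

**Case 1: $\varepsilon\le1/4$.** For $|x|\le2\varepsilon$, take the constraints

$$3\sigma(4\varepsilon w^Ty+s)\le b_w(x):=12\sigma\varepsilon\,w^Tx,\qquad w\in Y.$$

The rows have norm at most $3\sqrt2\,\sigma<1$. The point $(0,-1)$ has slack at least $3\sigma/2$, so all nearby vectors $b$ also give data in $\Omega_\sigma$.

Every constraint is active at $(x,0)$. By (18), the vector $c-(x,0)=(-x,1)$ is a convex combination of the vectors $(4\varepsilon w,1)$. Hence $P=(x,0)$. Proposition 4 applies with $r=2\varepsilon$ and $\chi=12\sigma\varepsilon$.

**Case 2: $\varepsilon>1/4$, or no accuracy requirement.** For $|x|\le1$, take

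$$5\sigma w^Ty\le b_w(x):=5\sigma(w^Tx+1/4),\qquad w\in Y.$$

The point $(x,0)$ has slack $5\sigma/4$, so nearby vectors $b$ again give data in $\Omega_\sigma$. By (18), every feasible point has $|y-x|\le1/2$. Proposition 4 applies with $r=1$ and $\chi=5\sigma$.

In both cases $\chi\le20\sigma\varepsilon$. Since $20\sqrt{6\pi}<100$, the lower bound in (7) follows. ∎

**Remark 2.** The factor $1/\sigma$ persists for unit rows. In Case 1, append to each row a positive entry that makes it a unit vector, and require the new input coordinate to be nonnegative. With zero command in that coordinate, the QP solution is $(x,0,0)$. The point $(0,-3/4,\sigma/4)$ has slack at least $\sigma/4$ for all nearby offsets $b_w$, so the same proof applies.

### D. Response of the Controller to the Motion of the Plant

In this subsection and the next, $C$ denotes constants depending only on $B$, $\sigma$, $\gamma_0$ and $\gamma_1$. We now discard the term of (16) that produced Lipschitz continuity. What remains is uniform in $\varepsilon$.

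**Proposition 5.** *Under Assumption 1, for each $\varepsilon\in[0,1]$ there is a vector function $M(t,x)$ on $\{\min_jh_j\ge-\eta\}$, with $|M|\le C$, such that the values $u=k_\varepsilon(\omega(t,x))$ at any two points of this set satisfy*

$$|\Delta u|^2\le\Delta M^T\Delta x+C\big(|\Delta x|^2+|\Delta t|^2\big).\tag{19}$$

*Proof.* Choose a multiplier at each point. At the points $i=0,1$, put

$$\phi_i(x,u)=\lambda_i^T(A(x)u-b(x)),\qquad M_i=2\nabla_x\phi_i(x_i,u_i).$$

By Proposition 1, $\nabla_x\phi_i$ is bounded by $C$ and is $C$-Lipschitz in $(x,u)$ for $|u|\le\sqrt2$. The last two terms of (16) equal

$$[\phi_1(x_1,u_0)-\phi_1(x_0,u_0)]-[\phi_0(x_1,u_1)-\phi_0(x_0,u_1)].$$

The brackets differ from $\frac12M_1^T\Delta x$ and $\frac12M_0^T\Delta x$, respectively, by at most $C(|\Delta u|+|\Delta x|)|\Delta x|$. Therefore,

$$|\Delta u|^2\le\tfrac12\Delta M^T\Delta x+C(|\Delta x|+|\Delta t|)|\Delta u|+C|\Delta x|^2.$$

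Young's inequality gives (19). The proof does not use the special form (4). ∎

### E. Interconnection with the Actuation System

The first term in (19) can be summed by parts along a trajectory. This bounds the oscillation of the reference by the *square root* of the oscillation of the plant velocity. The loop then closes for every value of $\gamma_1$.

**Proposition 6.** *Let $F$ and $G$ be as in Assumption 1. Suppose that along a solution on $[0,t_1]$, condition (5) holds, $|v^*|\le C$, and $u=v^*$ satisfies (19) with $|M|\le C$. Then (9) holds on every interval $I\subset[0,t_1]$ of length at most $1$.*

*Proof.* By (5), $|v|\le C$, so $|\dot x|\le C$. By (19), $v^*$ is continuous. Divide $I$ into consecutive closed cells $I_1,\dots,I_K$ of length $\tau$, the last possibly shorter. Then $K\tau\le2$. Define

$$o_i=\max_{s,t\in I_i}|v^*(t)-v^*(s)|,\qquad e_i=\operatorname*{ess\,sup}_{I_i}|\tilde v|,\qquad R=\sum_io_i,\qquad E=\sum_ie_i.$$

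**Step 1: The gain from $R$ to $E$.** Let $t\in I_i$. If $s\in I_j$ and $s\le t$, with $j\le i$, then

$$e^{-(t-s)/\tau}|v^*(t)-v^*(s)|\le e^{1+j-i}(o_j+\dots+o_i)\le\sum_{j'\le i}e^{1+j'-i}o_{j'}.$$

Times $s$ before $I$, and the initial transient, contribute at most $Ce^{1-i}$ to (5). Summing the geometric series over $i$ gives

$$E\le K\bar d+C(1+R).\tag{20}$$

**Step 2: The gain from $E$ to $R$.** In each cell, mark a time at which $v^*$ is farthest from its value at the left endpoint. That distance is at least $o_i/2$. Let $s_0<\dots<s_H$ be the marked times together with all cell endpoints. Let $w_j$ be the mean of $\dot x$ on $[s_{j-1},s_j]$, and let $M_j$ be the value of $M$ at time $s_j$.

Divide (19) by $s_j-s_{j-1}$, sum over $j$, and sum by parts:

$$\begin{aligned}\frac1{4\tau}\sum_io_i^2&\le\sum_{j=1}^H\frac{|v^*(s_j)-v^*(s_{j-1})|^2}{s_j-s_{j-1}}\\&\le\sum_{j=1}^H(M_j-M_{j-1})^Tw_j+C\ \le\ C\Big(1+\sum_{j=1}^{H-1}|w_{j+1}-w_j|\Big).\end{aligned}$$

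If $[s_{j-1},s_j]\subset I_i$, then $[s_j,s_{j+1}]\subset I_i\cup I_{i+1}$. Since $F$ and $G$ are bounded and Lipschitz, (3) gives

$$|w_{j+1}-w_j|\le C(\tau+o_i+o_{i+1}+e_i+e_{i+1}),$$

where $o_{K+1}=e_{K+1}=0$. Each $i$ occurs for at most two values of $j$. By the Cauchy–Schwarz inequality and $K\tau\le2$,

$$R^2\le K\sum_io_i^2\le C(1+R+E).\tag{21}$$

**Step 3: Closing the loop.** Substituting (20) into (21) gives $R\le C(1+\sqrt{K\bar d})$. Then (20) and Young's inequality give $E\le\frac32K\bar d+C$. Finally,

$$\int_I|\tilde v|\,dt\le\tau E\le3\bar d+C\tau.\qquad∎$$

*Proof of Theorem 2.* Let $[0,t_1]$ be any interval on which $\min_jh_j\ge-\eta$. Propositions 1, 5 and 6 give (9) there. Since $a_j^Tv^*\le b_j$ and $|a_j|\le1$, we have $\dot h_j\ge-\alpha h_j-|\tilde v|$ almost everywhere. Splitting $[0,t]$ into unit intervals, starting from its right end, yields

$$h_j(x(t))\ge-\int_0^te^{-\alpha(t-s)}|\tilde v(s)|\,ds\ge-\sum_{i\ge0}e^{-\alpha i}(3\bar d+C\tau)=-\rho.$$

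Because $\rho<\eta$, there is no first time at which $\min_jh_j=-\eta$. The bounds therefore hold on the whole interval of existence. ∎

### F. Safety of the Multi-Agent System

*Proof of Theorem 3.*

**Step 1: Finitely many critical distances.** Fix a nonempty set $\Gamma$ of pairs. Consider all $(p,w,D)$ such that $|p_i-p_j|=D>0$ on $\Gamma$, $w$ is a probability vector on $\Gamma$, and the balance equations in (11) hold. This set is semialgebraic. It therefore has finitely many connected components, and two points of one component are joined by a continuous path that is differentiable except at finitely many points [23]. Along such a path,

$$\frac{d}{ds}D^2=\sum_{(i,j)\in\Gamma}w_{ij}\frac d{ds}|p_i-p_j|^2=2\sum_{i=1}^N\Big(\frac{dp_i}{ds}\Big)^T\sum_jw_{ij}(p_i-p_j)=0.$$

Thus $D$ is constant on each component, and there are finitely many choices of $\Gamma$.

If there is at most one obstacle, place it at the origin. Multiplying the balance equations by $p_i^T$ and summing gives $D^2\sum w_{ij}=0$, which is impossible.

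**Step 2: A separating field.** Let $D$ be noncritical. In the definition of $h_{ij}$, replace the norm inside the ball of radius $D/2$ by a smooth $1$-Lipschitz radial extension with values at most $D/2$. The first three derivatives of $h_{ij}$ are then bounded and independent of $D_s$.

We claim that some $0<r\le\min\{1/2,D/4\}$ has the following property. At every configuration there is a vector $\zeta$ with $|\zeta|\le1$ such that $\nabla h_{ij}^T\zeta\ge2r$ for all pairs in

$$\Gamma=\{(i,j):\big||p_i-p_j|-D\big|\le2r\}.$$

If this fails at a configuration, the convex hull of these gradients contains a point of norm less than $2r$. Otherwise, its point nearest the origin could be normalized to give $\zeta$.

Suppose that the claim fails along a sequence $r\to0$. Pass to a subsequence on which $\Gamma$ is fixed and the convex weights converge. Connected components of the graph $\Gamma$ that contain an obstacle remain bounded. Every other component, including an isolated agent, can be translated into a fixed bounded set without changing any relative position in $\Gamma$. A further limit satisfies (11), a contradiction.

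Choose such vectors $\zeta$ at the nodes of a sufficiently fine uniform grid, and combine them by a smooth grid-periodic partition of unity. Since the distances and the gradients $\nabla h_{ij}$ are Lipschitz, we obtain a smooth field $\zeta(p)$ with bounded derivatives such that $|\zeta|\le1$ and

$$\nabla h_{ij}^T\zeta\ge r\quad\text{whenever }\big||p_i-p_j|-D\big|\le r.$$

**Step 3: Strict feasibility.** Take any $0<s\le\min\{1,\alpha r/8\}$, and set

$$\xi=s\zeta,\qquad\sigma=sr/4,\qquad\eta=sr/(2\alpha)\le r/8.$$

Let $D\le D_s\le D+2\eta$, and suppose that all $h_{ij}\ge-\eta$. Every pair is then at distance at least $D-r$, so the smoothing in Step 2 has no effect. Put $S_{ij}=\alpha h_{ij}+\nabla h_{ij}^T\xi$.

If $|p_i-p_j|\le D+r$, then $S_{ij}\ge-\alpha\eta+sr=2\sigma$. Otherwise $h_{ij}\ge r/4$, and $S_{ij}\ge\alpha r/4-s\ge s\ge2\sigma$. Thus $\xi$ has slack at least $2\sigma$ in the joint constraints, and $\xi_i$ has slack at least $\sigma$ in (10). The data of each program satisfy Assumption 1, uniformly in $D_s$.

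**Step 4: Collision avoidance.** For the joint controller, Theorem 2 gives $h_{ij}\ge-\rho$.

For the per-agent controller, apply Propositions 1 and 5 to each agent and add the inequalities (19). Proposition 6 then applies to the stacked reference, with constants that may depend on $N$. Adding (10) for the two agents of a pair gives $\nabla h_{ij}^Tv^*\ge-\alpha h_{ij}$. For an agent and an obstacle, the same inequality follows from (10) and $S_{ij}\ge0$. Hence $\dot h_{ij}\ge-\alpha h_{ij}-|\tilde v|$, and the proof of Theorem 2 again gives $h_{ij}\ge-\rho$.

In both cases, $|p_i-p_j|\ge D_s-2\rho\ge D$. ∎

*Proof of Corollary 1.* Use the time variable $\kappa t$ and divide all velocities by $\kappa$. While all $h_{ij}\ge-\eta$, the rescaled reference of each agent is continuous and bounded by $\sqrt2$. On such intervals, which are the only ones used above, Lemma 2 gives Assumption 2 with any prescribed $\bar d>0$ and with $\tau=\kappa T_0$. The coefficient of $\bar d$ in (8) does not depend on $\gamma_0$ or $\gamma_1$. Choose first $\bar d$ and then $\kappa_0$ so that $\tau\le1$ and $2\rho\le D_s-D$. ∎

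## VI. Conclusions

For normalized, strictly feasible constraints, a safety controller of accuracy $\varepsilon$ needs a Lipschitz constant of order $\sqrt{\min\{n,\ln m\}}/(\sigma\varepsilon)$ in the distance (1), and this order is attainable. Under Assumptions 1 and 2, the safety margin of controller (6) does not inherit this growth. It remains linear in the actuation time constant and the disturbance bound, down to the exact QP solution.

The lower bound is a worst case over affine constraints. For spherical obstacles, we have established only the factor $1/\varepsilon$, in Example 1. Theorem 3 gives no rate at critical distances and no estimate of how its constants grow with the number of agents. Deadlock avoidance is not addressed.

## Appendix: Technical Lemmas on Actuation Systems

**Lemma 1.** *Consider $\tau\dot z=f(z,v^*)$, $v=g(z,v^*)$, with $f$ and $g$ globally Lipschitz. Suppose that a globally Lipschitz map $z_e$ satisfies $g(z_e(u),u)=u$. Suppose also that, for some $K\ge1$ and every constant $u$, the flow $\varphi_s$ of $dz/ds=f(z,u)$ satisfies*

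$$|\varphi_s(z)-z_e(u)|\le Ke^{-3s}|z-z_e(u)|.$$

*Then (5) holds for continuous references, with $\bar d=0$, $\gamma_0=C|z(0)-z_e(v^*(0))|$ and $\gamma_1=C$, where $C$ is independent of $\tau$.*

The rate $3$ only fixes the normalization of $\tau$.

*Proof.* Fix $t$ and put $u=v^*(t)$. Define $V(z)=\sup_{s\ge0}e^{2s}|\varphi_s(z)-z_e(u)|$. Then $|z-z_e(u)|\le V(z)\le K|z-z_e(u)|$ and $V(\varphi_s(z))\le e^{-2s}V(z)$. Only $s\le\ln K$ matters in the supremum, so $V$ is Lipschitz, uniformly in $u$. Along the actual trajectory, $\tau\dot V\le-2V+C|v^*-u|$ almost everywhere. Hence

$$V(z(t))\le e^{-2t/\tau}V(z(0))+C\sup_{s\le t}e^{-(t-s)/\tau}|v^*(s)-u|.$$

It remains to use $|\tilde v(t)|\le CV(z(t))$ and $V(z(0))\le K|z(0)-z_e(v^*(0))|+C|v^*(0)-u|$. ∎

**Lemma 2.** *Consider $\dot z=f(z,v^*)$, $v=g(z,v^*)$, with $f$ and $g$ locally Lipschitz. As in [1, Assumption 1], suppose that for all bounded, locally Lipschitz references,*

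$$|\tilde v(t)|\le K_0e^{-\lambda t}|z(0)|+\gamma\big(\operatorname*{ess\,sup}_{[0,t]}|\dot v^*|\big),\qquad|z(t)|\le\alpha_1(|z(0)|)+\alpha_2\big(\sup_{[0,t]}|v^*|\big),$$

*where $K_0,\lambda>0$ and $\gamma,\alpha_1,\alpha_2$ are locally Lipschitz class $\mathcal K$ functions. For every $\bar d>0$ there are $T_0,\gamma_0,\gamma_1$ such that*

$$|\tilde v(t)|\le\kappa\bar d+\kappa\gamma_0e^{-t/T_0}+\gamma_1\sup_{s\le t}e^{-(t-s)/T_0}|v^*(t)-v^*(s)|$$

*for all $0<\kappa\le1$, all $|z(0)|\le\kappa$, and all continuous references with $|v^*|\le2\kappa$.*

*Proof.* The state bound extends to continuous references by uniform approximation. Since $\alpha_1$ and $\alpha_2$ are locally Lipschitz, it gives $|z|\le K\kappa$ for some constant $K$. Choose $T_0>0$ with $K_0Ke^{-\lambda T_0}\le\bar d$.

Fix $t$ and put $t'=(t-T_0)_+$. Let $\bar z$ start from $z(t')$ at time $t'$ under the constant reference $v^*(t)$. Its tracking error at time $t$ is at most $K_0K\kappa e^{-\lambda(t-t')}$. This is at most $\kappa\bar d$ if $t\ge T_0$, and at most $eK_0K\kappa e^{-t/T_0}$ otherwise.

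Both $z$ and $\bar z$ stay in a compact set independent of $\kappa$. By Grönwall's inequality, their outputs at time $t$ differ by at most $C(T_0)\sup_{t'\le s\le t}|v^*(s)-v^*(t)|$. The claim follows with $\gamma_0=eK_0K$ and $\gamma_1=eC(T_0)$. ∎
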